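# The Impact of Depth and Width on the Collapse of Random ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how deep a randomly initialized ReLU network of width $m$ can be before it stops separating any two inputs. When the input dimension is at least $m^{2/3}$, the answer is $m^{1/3}$, up to logarithmic factors. Below this depth, one short gradient step changes the predicted class of a given input. Above it, the network has no decision boundary anywhere in input space. We also determine, up to logarithmic factors, the size of the set of all normalized representations at depth $L\le\sqrt m/\log^3m$. If the input dimension is at least $m/L$, this set has diameter $1/L$, metric entropy $m/L$ and Gaussian mean width $\sqrt{m/L^3}$. The proofs use a condition on pairs of inputs that resembles gradient confusion on pairs of training examples.

## 1 Introduction

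Deep ReLU networks are degenerate at initialization. The angle between the representations of two fixed inputs decays like the inverse of the depth (Hayou et al., 2019; Jakub & Nica, 2024), and an untrained network tends to put most of a dataset into one class (Francazi et al., 2024). Random networks are also very sensitive. An input chosen with knowledge of the weights can lie close to a given input and still receive the opposite label (Daniely & Schacham, 2020; Bubeck et al., 2021; Montanari & Wu, 2022).

Bartlett et al. (2021) showed that the first effect can eventually defeat the second, and asked how sensitivity decreases with depth. Write $d$ for the input dimension, $m$ for the width and $L$ for the depth. Their attack is guaranteed for $L=O(\log m/\log\log m)$. Their proof that the sign becomes constant needs $L\ge d^3$ and $m\ge(Ld)^{20}$. Later uniform estimates need much less width, but they still require $m$ to exceed the dimension of the inputs by a power of $L$ (Matzberger & Prochno, 2026).

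This leaves out the ordinary case of a network that is about as wide as its input, or narrower. There the infinite-width kernel does not describe all inputs at once, even in the first layer. We settle this case up to logarithmic factors.

**Our contributions.** All proofs are in the appendix.

- We define a linearization error for pairs of inputs, named after the gradient confusion of Sankararaman et al. (2020). We show that a block of $T$ layers has low confusion at distances up to order $1/T$, and that this forces the block to compress (sections 2 and 3).
- We bound the diameter, entropy and mean width of the representations of *all* inputs, with no dependence on $d$ (section 4).
- We show that confusion stays low along a gradient step long enough to match these bounds (section 5).
- We conclude that for $d\ge m^{2/3}$ the decision boundary is present when $L\ll m^{1/3}$ and absent when $L\gg m^{1/3}\log^{10}m$ (section 6).

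## 2 Gradient confusion between inputs

**Notations.** Norms are Euclidean or operator norms, $B$ is the unit ball of $\mathbb R^m$, and $\hat x=x/\|x\|$. The least number of balls of radius $r$ that cover $K$ is $N(K,r)$. The mean width of $K$ is $w(K)=\mathbb E\sup_{y\in K}\langle g,y\rangle$ with $g$ standard Gaussian. Upper bounds on these quantities are vacuous for the empty set.

The letters $c,C$ denote positive absolute constants, which may change unless they are numbered. We assume that $m$ exceeds an absolute constant, and put $L_{\max}=\sqrt m/\log^3m$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $e^{-c\log^2m}$.

**Preliminaries.** Let $W_1\in\mathbb R^{m\times d}$ and $W_2,W_3,\ldots\in\mathbb R^{m\times m}$ have independent $\mathcal N(0,2/m)$ entries, and let $a\sim\mathcal N(0,I_m)$ be independent of them. With $\sigma(t)=\max(t,0)$, define
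$$\phi_\ell(x)=\sigma(W_\ell x),\qquad h_L=\phi_L\circ\dots\circ\phi_1,\qquad f(x)=\langle a,h_L(x)\rangle .$$
Our object of study is the set of normalized representations
$$S_L=\{h_L(x)/\|h_L(x)\| : x\in\mathbb R^d,\ h_L(x)\ne0\}.$$
Rescaling a layer changes neither $S_L$ nor the sign of $f$.

A *block* $\Phi$ is a composition of $T\le m$ square layers, which we renumber $1,\dots,T$. We write $x_0=x,x_1,\dots,x_T$ for the trajectory of $x$. The Jacobian is $J(x)=D_TW_T\cdots D_1W_1$, where $D_\ell$ is the diagonal indicator of $W_\ell x_{\ell-1}>0$. Its rows are the gradients of the output neurons, and $\Phi(x)=J(x)x$.

**Gradient confusion.** Sankararaman et al. (2020) observed that a step computed from one example does little harm to another when their gradients do not conflict. They controlled this pairwise condition by concentration of measure, with rates set by width and depth. Our condition is also pairwise, but it concerns gradients with respect to the input, and we ask that the two gradients agree.

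**Definition.** A block has *gradient confusion at most $\eta$* on the pair $(x,y)$ if
$$\|(J(x)-J(y))x\|\le\eta\|x-y\|.$$

The left side equals $\|\Phi(x)-\Phi(y)-J(y)(x-y)\|$. Low confusion therefore means that the gradients at $y$ predict the effect of moving to $x$.

**A heuristic in a simplified setting.** A product of $L$ Gaussian matrices has about $m/L$ non-negligible singular values. Suppose all representations were within angle $1/L$ of each other and all pairs had low confusion. The later layers would then act as a single such product. The set $S_L$ would resemble a ball of radius $1/L$ in $m/L$ dimensions, whose mean width is $\sqrt{m/L^3}$. A sign change needs mean width of order one, which suggests the threshold $m^{1/3}$.

The difficulty lies in the word "all". Our estimates for one pair fail with probability $e^{-cm/L}$, while a net of the inputs has $e^{\Omega(m)}$ points. A union bound cannot close this gap.

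## 3 A block compresses when gradient confusion is low

Call an event about a block of length $T$ *likely* if it fails with probability at most $Ce^{-cm/T}$.

**Theorem 1.** There is $c_0>0$ such that, for fixed $x,y$ with $\|x-y\|\le c_0\|x\|/T$, it is likely that the gradient confusion on $(x,y)$ is at most $1/4$.

Suppose we know an approximation $y$ to $x$. By theorem 1, we can halve the error after the block by specifying a point in a net of the thin ellipsoid $J(y)B$. Repeating this gives a short list of possible outputs.

**Corollary 2.** Let $\log^2m\le T\le m$. There is a finite set $\mathcal C$, determined by the weights of the block, with
$$\mathbb E|\mathcal C|\le\exp(Cm\log^4m/T),$$
such that for each fixed $x$ with $1/4\le\|x\|\le3$, it is likely that $\operatorname{dist}(x_T,\mathcal C)\le m^{-8}/2$.

## 4 Effect of depth and width on the set of all representations

Corollary 2 allows a fraction $Ce^{-cm/T}$ of the inputs to escape. We keep these exceptions and pass them to the next block. The inputs that were captured have merged into few clusters, and each new block captures most of those that remain. This leads to a statement with no exceptional inputs.

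**Theorem 3.** For every $d$ and every $L\le L_{\max}$, w.o.p.,
$$\operatorname{diam}S_L\le\frac{C\log^{10}m}{L},\qquad \log N(S_L,m^{-12})\le\frac{Cm\log^{10}m}{L},\qquad w(S_L)\le C\log^{15}m\,\sqrt{\frac m{L^3}}.$$

In particular, to keep $e^H$ inputs distinguishable in direction, even at precision $m^{-11}$, the network needs width $m\ge cHL/\log^{10}m$. This holds even if the inputs are chosen after seeing the weights.

## 5 One gradient step attains the bounds

Fix a unit vector $x\in\mathbb R^d$ and consider the step
$$x'=x+s\,\nabla f(x)/\|\nabla f(x)\|^2 .$$
Reading the integrand as a directional derivative, we have
$$\frac{f(x')-f(x)}{s}=\int_0^1\frac{\langle\nabla f(x+t(x'-x)),\nabla f(x)\rangle}{\|\nabla f(x)\|^2}\,dt .$$
The distance of this average inner product from $1$ is the gradient confusion of $f$ on $(x',x)$, divided by $\|\nabla f(x)\|$. Theorem 1 does not apply, because $x'$ depends on the weights.

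**Theorem 4.** There is $c_1>0$ with the following property. Let $L\le L_{\max}$ and $n=\min(d,m/L)$, and fix $s$ with $\log^4m/\sqrt n\le|s|\le c_1\sqrt n/L$. Then, w.o.p.,
$$\|x'-x\|\le\frac{2|s|}{\sqrt d},\qquad\left|\frac{f(x')-f(x)}s-1\right|\le\frac{C|s|L}{\sqrt n}\le\frac12 .$$

Width enters because each layer adds order $s^2/m$ to the squared distance between the two trajectories. This term is absent for a fixed pair.

**Corollary 5.** If $L\le L_{\max}$ and $d\ge m/L$, then w.o.p.
$$\operatorname{diam}S_L\ge\frac c{L\log^5m},\qquad\log N(S_L,m^{-12})\ge\frac{cm}{L\log^{20}m},\qquad w(S_L)\ge c\sqrt{\frac m{L^3}}.$$

## 6 The decision boundary disappears at depth $m^{1/3}$

Let $p$ be the probability that $f$ takes both a positive and a negative value on $\mathbb R^d$.

**Theorem 6.**

1. For all $d$ and $L$, we have $p\le C\log^{15}m\,\sqrt{m/\min(L,L_{\max})^3}$.
2. If $d\ge m^{2/3}$ and $L\le L_{\max}$, then $p\ge c\min\{1,\sqrt{m/L^3}\}$.
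3. Let $d\ge m^{2/3}$ and $L=o(m^{1/3})$, and let $t_m\to\infty$ with $t_m\le c_1m^{1/3}/L$. For a fixed unit input $x$, the step with $s=-t_m\operatorname{sign}f(x)$ has length at most $2t_m/\sqrt d$ and reverses the sign of $f$, with probability tending to one.

Part 1 holds for every input to the random layers. It therefore remains true if they are placed on top of an arbitrary feature extractor, even one trained against them.

## 7 Related work

**Connections to adversarial examples:** The closest work is that of Bartlett et al. (2021), discussed in section 1. Their attack allows unequal widths, which we do not treat. Montanari & Wu (2022) handle general activations at fixed depth, and Daniely & Mehalel (2026) handle convolutional networks. Our proof of theorem 4 uses the Gaussian conditioning of Montanari & Wu, with errors controlled as the depth grows. A related $L^{3/2}$ scaling for weight updates appears in Jelassi et al. (2023).

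**Connections to depth degeneracy:** Balduzzi et al. (2017) studied the decorrelation of input gradients with depth. The contraction of a fixed pair rests on the kernel of Cho & Saul (2009), and Buchanan et al. (2021) analyzed it with martingales. Lemma A.1 is a version of these known facts with the tail that we need.

**Other work on images of sets:** Giryes et al. (2016) bound the *growth* of covering numbers through a layer, for data of small mean width. Matzberger & Prochno (2026) obtain uniform recovery guarantees when a $k$-dimensional bottleneck is followed by layers of width at least $CkL^3\log(eL)$. Theorem 3 shows a *loss* of entropy and assumes nothing about the inputs.

**Sources of the tools:** The sign symmetry in lemma A.2 is that of Hanin & Nica (2020), and Hanin et al. (2022) bounded the distortion of volumes. Covering by ellipsoids goes back to Douady & Oesterlé (1980). The random lineage in lemma A.3 is the many-to-one device for branching processes. Gordon's inequality has been applied to the injectivity of a ReLU layer (Maillard et al., 2023).

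## 8 Discussion

For high-dimensional inputs, the existence of a decision boundary at initialization is governed by $L^3/m$. The boundary thus disappears long before the depth $L\approx m$ at which the norm of a single representation begins to fluctuate.

Our bounds leave a factor $\log^{10}m$ in the threshold, which we have not tried to optimize. For $d<m^{2/3}$ the upper bounds remain valid, but we do not claim that the threshold is $m^{1/3}$. Biases, normalization layers and skip connections are outside the model.

## References

- Balduzzi, D., et al. The shattered gradients problem. ICML, 2017.
- Bartlett, P., Bubeck, S., Cherapanamjeri, Y. Adversarial examples in multi-layer random ReLU networks. NeurIPS, 2021.
- Bubeck, S., Cherapanamjeri, Y., Gidel, G., Tachet des Combes, R. A single gradient step finds adversarial examples on random two-layers neural networks. NeurIPS, 2021.
- Buchanan, S., Gilboa, D., Wright, J. Deep networks and the multiple manifold problem. ICLR, 2021.
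- Cho, Y., Saul, L. Kernel methods for deep learning. NeurIPS, 2009.
- Daniely, A., Mehalel, I. Most convolutional networks suffer from small adversarial perturbations. arXiv:2602.03415, 2026.
- Daniely, A., Schacham, H. Most ReLU networks suffer from $\ell^2$ adversarial perturbations. NeurIPS, 2020.
- Douady, A., Oesterlé, J. Dimension de Hausdorff des attracteurs. C. R. Acad. Sci. Paris, 1980.
- Francazi, E., Lucchi, A., Baity-Jesi, M. Initial guessing bias. ICML, 2024.
- Giryes, R., Sapiro, G., Bronstein, A. Deep neural networks with random Gaussian weights. IEEE Trans. Signal Process., 2016.
- Gordon, Y. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.
- Hanin, B., Jeong, R., Rolnick, D. Deep ReLU networks preserve expected length. ICLR, 2022.
- Hanin, B., Nica, M. Products of many large random matrices and gradients in deep neural networks. Comm. Math. Phys., 2020.
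- Hayou, S., Doucet, A., Rousseau, J. On the impact of the activation function on deep neural networks training. ICML, 2019.
- Jakub, C., Nica, M. Depth degeneracy in neural networks. JMLR, 2024.
- Jelassi, S., et al. Depth dependence of μP learning rates in ReLU MLPs. Preprint, 2023.
- Maillard, A., et al. Injectivity of ReLU networks: perspectives from statistical physics. arXiv:2302.14112, 2023.
- Matzberger, S., Prochno, J. The information cost of depth in random ReLU networks. arXiv:2612.30696, 2026.
- Montanari, A., Wu, Y. Adversarial examples in random neural networks with general activations. arXiv:2203.17209, 2022.
- Sankararaman, K. A., De, S., Xu, Z., Huang, W. R., Goldstein, T. The impact of neural network overparameterization on gradient confusion and stochastic gradient descent. ICML, 2020.

# Appendix

- Appendices A.1 and A.2 prove theorem 1 and corollary 2.
- Appendix A.3 bounds the entropy of the trajectories whose norms stay of order one. Appendix A.4 shows that this covers all trajectories, which proves theorem 3.
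- Appendices A.5 and A.6 prove theorem 4, corollary 5 and theorem 6.
- Appendix B contains two standard tools.

Nets are always chosen by a fixed measurable rule.

## A Missing proofs

### A.1 Proof of theorem 1

Let $g$ be standard Gaussian, let $x,y$ make an angle $\theta$, and put $X=\langle g,x\rangle$ and $Y=\langle g,y\rangle$. The symmetry $g\mapsto-g$ and polar coordinates in the plane of $x,y$ give
$$2\mathbb E(\sigma(X)-\sigma(Y))^2=\|x-y\|^2-\tfrac2\pi\|x\|\|y\|(\sin\theta-\theta\cos\theta)\le\|x-y\|^2-c\|x\|\|y\|\theta^3,\tag{1}$$
$$\mathbb E\big[\langle g,v\rangle^2\mathbf 1_{XY<0}\big]\le\theta\|v\|^2\quad\text{for every }v.\tag{2}$$

**Lemma A.1.** Fix $x\ne0$. Each of the following conclusions is likely.

(a) $\|x\|/2\le\|x_\ell\|\le2\|x\|$ for all $\ell\le T$.

(b) Let $(v_\ell)$ and $(W_\ell)$ be adapted to a filtration in which $W_\ell$ is independent of the past. If $\|v_0-x\|\le r$ and $\|v_\ell-\phi_\ell(v_{\ell-1})\|\le r/T$ always, then $\|v_\ell-x_\ell\|\le3r$ for all $\ell\le T$.

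(c) For fixed $y\ne0$, both $x_T$ and $y_T$ are nonzero and $\|\hat x_T-\hat y_T\|\le C/T$.

*Proof.* (a) The sequence $\|x_\ell\|^2$ is a martingale. Stop it when the claim first fails and apply lemma B.1.

(b) Let $\delta_\ell=\|v_\ell-x_\ell\|$ and $Q_\ell=\|\phi_\ell(v_{\ell-1})-x_\ell\|^2$. Then $\delta_\ell^2\le Q_\ell+2\delta_\ell r/T$, and by (1) the conditional mean of $Q_\ell$ is at most $\delta_{\ell-1}^2$. Stop at the first $k\le T$ with $\delta_k>3r$. By lemma B.1, it is likely that the martingale part of $\sum Q_\ell$ is at most $r^2$ up to this time. Summing then gives $\delta_k^2\le2r^2+2\delta_kr$, which contradicts $\delta_k>3r$.

(c) Start from unit vectors at distance at most $r\le2$ and run $T_r=\lceil C/r\rceil$ layers. Outside an event of probability $Ce^{-cmr}$, parts (a) and (b) hold and the martingale part of the squared distance is at most $r^2$. If the directions stayed more than $r/2$ apart, (1) would bound the final squared distance by $2r^2-cr^3T_r<0$. So the directions come within $r/2$ at some time.

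At that stopping time, renormalize and restart. Do this for $r=2,1,\frac12,\dots$ as long as $r\ge C'/T$. For large $C'$ this uses at most $T$ layers, and the failure probabilities sum to at most $Ce^{-cm/T}$. Parts (a) and (b) handle the remaining layers. ∎

*Proof of theorem 1.* Assume $\|x\|=1$ and put $r=\|x-y\|$. Let $e_\ell=x_\ell-J_\ell(y)x$, where $J_\ell$ is the Jacobian of the first $\ell$ layers. Stop when $\|x_\ell\|\notin[\frac12,2]$, or $\|x_\ell-y_\ell\|>3r$, or $\|e_\ell\|>r/4$. Before then, the angle between $x_\ell$ and $y_\ell$ is at most $Cr$.

Given the past, the coordinates of $\sqrt{m/2}\,e_{\ell+1}$ are independent copies of
$$Z=\mathbf 1_{Y>0}\langle g,e_\ell\rangle+|X|\mathbf 1_{XY<0},\qquad X=\langle g,x_\ell\rangle,\quad Y=\langle g,y_\ell\rangle .$$
On $\{XY<0\}$ we have $|X|\le|X-Y|$. Hence $Z$ has sub-Gaussian norm at most $Cr$. Symmetry, Cauchy–Schwarz and (2) give $2\mathbb EZ^2\le\|e_\ell\|^2+Cr^3$.

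By lemma B.1 it is likely that, up to and including the stopping time,
$$\|e_\ell\|^2\le CTr^3+r^2/32\le r^2/16,$$
provided $c_0$ is small. Lemma A.1 rules out the other two reasons for stopping. Finally, $e_T=(J(x)-J(y))x$. ∎

### A.2 Proof of corollary 2

For an $m\times m$ matrix $A$, let $V_k(A)$ be the $k$th elementary symmetric polynomial in its squared singular values $\lambda_i^2$, with $V_0=1$. Enclose $AB$ in a box and cut it into cubes of half-side $r/\sqrt m$. Since $\max(1,\lceil t\rceil)^2\le1+4t^2$,
$$N(AB,r)^2\le\prod_i(1+4m\lambda_i^2/r^2)=\sum_k(4m/r^2)^kV_k(A).\tag{3}$$
Maximizing a quadratic in $k$ gives, for $T\le m$,
$$\max_k\ m^{13k}e^{-k(k-1)T/(2m)}\le\exp(Cm\log^2m/T).\tag{4}$$

**Lemma A.2.** Fix $A$, $y\ne0$ and $\rho\ge0$, and let $W$ be a square layer with rows $\omega_i$. Call $i$ *undecided* if $|\langle\omega_i,y\rangle|\le\rho\|\omega_i\|$, and let $U$ count the undecided indices. Let $D$ be diagonal, with $D_{ii}$ an independent fair bit if $i$ is undecided and $D_{ii}=\mathbf 1_{\langle\omega_i,y\rangle>0}$ otherwise. Then
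$$\mathbb E\big[4^UV_k(DWA)\big]\le\exp\Big(6m^{5/4}\sqrt{\rho/\|y\|}-\frac{k(k-1)}{2m}\Big)V_k(A).$$

*Proof.* Expanding in principal minors,
$$V_k(DWA)=\sum_{|I|=k}\Big(\prod_{i\in I}D_{ii}\Big)\det(W_IAA^\top W_I^\top).$$
The determinants and $U$ do not change when a row changes sign. Given the rows up to sign, the $D_{ii}$ are independent fair bits. So we may replace their product by $2^{-k}$.

An index is undecided with probability $q\le\sqrt m\,\rho/\|y\|$. Write $4^U=\prod_i(1+3\cdot\mathbf 1_{i\text{ undecided}})$. As a function of one row, each determinant is either constant or a positive semidefinite quadratic form. By Cauchy–Schwarz and the Gaussian fourth moment, removing one factor of the product costs at most a factor $1+6\sqrt q$.

Rotation invariance and Cauchy–Binet give $\mathbb E\det(W_IAA^\top W_I^\top)=(2/m)^kk!\,V_k(A)$. The lemma follows from $\binom mkk!/m^k\le e^{-k(k-1)/(2m)}$. ∎

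Apply the lemma with $\rho=0$ to each layer of a block of length $t$, noting that the Jacobian vanishes if the trajectory does. This gives $\mathbb EV_k(J(y))\le\binom mke^{-k(k-1)t/(2m)}$. By (3) and (4),
$$\mathbb EN(J(y)B,1/4)\le\exp(Cm\log^2m/t).\tag{5}$$

*Proof of corollary 2.* Let $M=\lceil9\log_2m\rceil$ and $t=\lfloor T/(2M)\rfloor$. Divide the layers into an initial block of length at least $T/2$, followed by $M$ blocks of length $t$.

Let $u$ be the direction of the image of a fixed unit vector under the initial block, or $0$ if that image vanishes. Put $\mathcal C_0=\{iu/T:0\le i\le6T\}$. By lemma A.1 it is likely that $1/8\le\|x_\ell\|\le6$ throughout, and that the trajectory leaves the initial block within $r_0=C/T$ of $\mathcal C_0$.

Put $r_j=2^{-j}r_0$. Given $\mathcal C_j$ and the next block $\Phi$, let $\mathcal C_{j+1}$ be the union, over $y\in\mathcal C_j$, of minimal $r_j/4$-nets of $\Phi(y)+r_jJ(y)B$. Set $\mathcal C=\mathcal C_M$. By (5),
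$$\mathbb E|\mathcal C|\le(6T+1)\exp(CMm\log^2m/t)\le\exp(Cm\log^4m/T).$$

Suppose the trajectory enters a block within $r_j$ of some $y\in\mathcal C_j$, with norm at least $1/8$. Since $r_jt\le C/M\le c_0/8$, theorem 1 applies to this one pair, conditionally on the past. Except with probability $Ce^{-cm/t}$, the trajectory leaves the block within $r_j/4+r_j/4=r_{j+1}$ of $\mathcal C_{j+1}$. The total failure probability is at most $Ce^{-cm/T}$, and $r_M\le m^{-8}/2$. ∎

### A.3 The entropy of regular trajectories

Let $\Omega=\{x:\frac12\le\|x\|\le2\}$. A trajectory through a block is *regular* if all its points lie in $\Omega$ and all the weight matrices have norm at most $4$. Let $\Gamma_T(K)$ be the set of endpoints of regular trajectories that start in $K$. The next lemma extends statements about one point to a small ball around it.

**Lemma A.3.** Let $K=v+rB$ be fixed, with $r\le m^{-8}$.

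(a) $\mathbb EN(\Gamma_T(K),m^{-5}r)\le\exp(Cm\log^2m/T)$.

(b) Let $r=m^{-13}$, and let $\mathcal G$ be a set determined by the weights such that $v_T\in\mathcal G$ is likely. Then
$$\mathbb EN\big(\{z\in\Gamma_T(K):\operatorname{dist}(z,\mathcal G)>m^{-8}/2\},\,m^{-8}\big)\le Ce^{-cm/T}.$$

*Proof.* We may assume that $K$ meets $\Omega$. Put $\rho=m^3r$. We cover $\Gamma_\ell(K)$ by ellipsoids $y+AB$ that meet $\Omega$ and have $\|A\|\le\rho$. In particular $\|y\|\ge1/4$. We start from $K$ and use the potential
$$\Psi_\ell(A)=\sum_ke^{k(k-1)\ell/(2m)}(mr^2)^{-k}V_k(A)\ \ge1.$$

**Construction.** At layer $\ell$, each ellipsoid $y+AB$ produces children in three steps.

1. Every neuron that is decided in the sense of lemma A.2 has constant sign on the ellipsoid. So its image is covered by the $2^U$ ellipsoids $DW_\ell(y+AB)$, one for each setting of the undecided bits.
2. While an ellipsoid has largest semiaxis $\lambda_1>\rho$, cut it across that axis into $m^3$ slabs of equal thickness. Each slab lies in an ellipsoid with semiaxes $m^{-5/2}\lambda_1$ and $(1-1/m)^{-1/2}\lambda_i$ for $i\ge2$. Replace the ellipsoid by these $m^3$ ellipsoids.
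3. Discard the children that miss $\phi_\ell(y+AB)\cap\Omega$. Discard all of them if $\|W_\ell\|>4$.

Consider one cut in step 2. We have $\lambda_1^2/(mr^2)>m^5$, and the factors $e^{k(k-1)\ell/(2m)}$ are nondecreasing in $k$. So the monomials of $\Psi_\ell$ without $\lambda_1$ sum to at most $m^{-5}$ times those with $\lambda_1$. Enlarging the other axes multiplies each monomial by at most $e$. Each new ellipsoid therefore has potential at most $2em^{-5}$ times the old one. Since $\Psi_\ell\ge1$, step 2 terminates.

The retained children cover $\Gamma_\ell(K)$. By step 3, the center of each is within $5\rho$ of $\phi_\ell(y)$, where $y$ is the center of its parent.

**A random lineage.** Follow one line of descent $y_\ell+A_\ell B$, choosing uniformly at every branching. Let $R_\ell$ be the product of the numbers of options met so far. If the chosen child is discarded, set $R_\ell=0$ and $y_\ell=\phi_\ell(y_{\ell-1})$ from that layer on. Given the weights, a retained ellipsoid is reached with probability $1/R_T$. Hence, for any $F\ge0$,
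$$\mathbb E\sum_{\text{retained at time }T}F=\mathbb E[R_TF].\tag{6}$$

Consider $R_\ell^{3/2}\Psi_\ell(A_\ell)$. By lemma A.2, step 1 multiplies it in conditional mean by at most $\exp(12m^{-5/4})\le e^{1/m}$. Each cut multiplies it by at most $m^{9/2}\cdot2em^{-5}\le1$. Since $\Psi_0(rI)=(1+1/m)^m$,
$$\mathbb E\big[R_T^{3/2}\Psi_T(A_T)\big]\le e^2.\tag{7}$$

**Conclusion.** By (3) and (4), $N(A_TB,m^{-5}r)\le\exp(Cm\log^2m/T)\,\Psi_T(A_T)$. Since $R_T\le R_T^{3/2}$, part (a) follows from (6) and (7).

For (b), call an ellipsoid *bad* unless $v_T\in\mathcal G$ and $\|y_T-v_T\|\le15T\rho$. An ellipsoid that is not bad lies within $16m\rho\le m^{-8}/2$ of $\mathcal G$. By lemma A.1(b), the lineage is bad with probability at most $Ce^{-cm/T}$. By (6), (7) and Hölder's inequality, the expected number of bad retained ellipsoids is at most
$$\big(\mathbb ER_T^{3/2}\big)^{2/3}\Pr[\text{bad}]^{1/3}\le Ce^{-cm/(3T)}.$$
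Each of them lies in a ball of radius $m^{-8}$. ∎

**Lemma A.4.** Let $1\le\ell\le\sqrt m$ and $\Gamma_\ell=\Gamma_\ell(\Omega)$. W.o.p., $\log N(\Gamma_\ell,m^{-13})\le Cm\log^{10}m/\ell$, and the directions of the points of $\Gamma_\ell$ form a set of diameter at most $C\log^{10}m/\ell$.

*Proof.* Let $\nu_k=\mathbb EN(\Gamma_k,m^{-13})$, so that $\nu_0\le(5m^{13})^m$. A regular trajectory stays regular when its first layer is removed, so $\nu_k$ is nonincreasing.

**One round.** Let $\log^2m\le T\le\sqrt m$. Take a minimal cover of $\Gamma_k$ and run $T$ further layers. Apply lemma A.3(b) to each ball, with $\mathcal G$ the $m^{-8}/2$-neighborhood of the set $\mathcal C$ of corollary 2. The same $\mathcal C$ serves every ball, so
$$\mathbb EN(\Gamma_{k+T},m^{-8})\le Ce^{-cm/T}\nu_k+\exp(Cm\log^4m/T).$$
Now run $T'=\lceil C'T\log^2m\rceil$ more layers. For large $C'$, lemma A.3(a) restores the radius $m^{-13}$ at the cost of a factor $e^{cm/(2T)}$. Thus
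$$\nu_{k+T+T'}\le e^{-c'm/T}\nu_k+e^{H(T)},\qquad H(T)=C_1m\log^4m/T.\tag{8}$$

**Many rounds.** Suppose $\nu_k\le3e^{2H(T)}=3e^{H(T/2)}$. Then $C\log^4m$ applications of (8) bring $\nu$ down to $3e^{H(T)}$, using at most $CT\log^6m$ layers. Start from $T=\lceil\log^2m\rceil$, for which $\nu_0$ meets the hypothesis, and keep doubling $T$. Together with monotonicity, this gives
$$\nu_k\le e^H\quad\text{for all }k\ge\ell/2,\qquad H=Cm\log^{10}m/\ell .$$
Markov's inequality gives the first claim.

**Diameter.** Let $T=\lfloor c''m/H\rfloor\le\ell/2$ with $c''$ small. If $T=0$ the claim is trivial. Otherwise, let $u$ be the direction of the image of a fixed unit vector under the last $T$ layers, and put
$$\mathcal G=\{z:\|z\|\ge1/8,\ \|\hat z-u\|\le C/T\}.$$
By lemma A.1, lemma A.3(b) applies to each ball in a minimal cover of $\Gamma_{\ell-T}$. The probability that some point of $\Gamma_\ell$ is farther than $m^{-8}/2$ from $\mathcal G$ is therefore at most $Ce^{H-cm/T}\le Ce^{-H}$. ∎

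### A.4 Proof of theorem 3

We need to exclude trajectories whose norms leave $\Omega$. The next lemma does this when the mean width is small, and it also shows that the mean width becomes small. Put $\tau=\log m/\sqrt m$.

**Lemma A.5.** There is $c_2\in(0,\frac14]$ with the following property. Let $S$ be a fixed compact subset of the unit sphere of $\mathbb R^m$, let $\phi$ be a square layer, and let $S'$ be the set of directions of the nonzero points of $\phi(S)$. W.o.p.:

(a) $\big|\|\phi(x)\|-1\big|\le2w(S)/\sqrt m+6\tau$ for all $x\in S$.

(b) If $w(S)\le\rho\sqrt m$ for a given $\rho\in[m^{-1/7},1]$, then $w(S')\le(\rho-c_2\rho^2)\sqrt m$.

*Proof.* Write the weight matrix as $\sqrt{2/m}\,G$. We use lemma B.2 with $t=\log m$.

(a) Take $Z=\{z:|\|\sigma(z)\|-\sqrt{m/2}|>w(S)+3t\}$. The map $z\mapsto\|\sigma(z)\|$ is 1-Lipschitz, and $\|\sigma(g)\|$ is within $t$ of $\sqrt{m/2}$ w.o.p. So $\operatorname{dist}(g,Z)\ge w(S)+2t$ w.o.p., and $GS$ misses $Z$ w.o.p.

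(b) Let $\rho'=\rho-2c_2\rho^2\ge\rho/2$, let $b$ be an independent standard Gaussian vector, and put
$$Z=\{z:\sigma(z)\ne0,\ \langle b,\sigma(z)\rangle\ge\rho'\sqrt m\,\|\sigma(z)\|\}.$$

**Distance to $Z$.** Take $z\in Z$. Let $y=\sigma(z)$ have support $P$, and put $\alpha=\langle g,\hat y\rangle_+$ and $\beta=\langle b,\hat y\rangle$. Since $\|y\|^2-2\langle g,y\rangle\ge-\alpha^2$,
$$\|z-g\|^2\ge\sum_{i\in P}(y_i-g_i)^2+\sum_{i\notin P}(g_i)_+^2\ge\|g_+\|^2+\sum_{i\in P}(g_i)_-^2-\alpha^2 .$$
Write $(\alpha,\beta)=R(\cos\psi,\sin\psi)$ with $0<\psi\le\pi/2$, and let $\xi=g\cos\psi+b\sin\psi$. Then $R=\langle\xi,\hat y\rangle$, so $\alpha^2+\beta^2\le\sum_{i\in P}(\xi_i)_+^2$. Combining the two bounds,
$$\|z-g\|^2\ge\beta^2+\sum_{i=1}^m\Big[(g_i)_+^2-(\xi_i)_+^2+\min\{(g_i)_-^2,(\xi_i)_+^2\}\Big].\tag{9}$$

For fixed $\psi$ the summands are i.i.d. and sub-exponential, and their first two terms have equal means. The event $g_i<0<\xi_i$ is a wedge of angle $\psi$ in the plane of $(g_i,b_i)$. Integrating over its middle half shows that the third term has mean at least $c\psi^3$.

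W.o.p. $\|g\|^2+\|b\|^2\le4m$, and then the sum in (9) is $Cm$-Lipschitz in $\psi$. Bernstein's inequality on a grid of mesh $1/m$ shows that w.o.p. the sum is at least $m(c\psi^3-\tau)$ for all $\psi$. Also $R\le2\sqrt m$, so $\psi\ge\beta/R\ge\rho'/2$. Hence, w.o.p.,
$$\operatorname{dist}(g,Z)^2\ge m(\rho'^2+c\rho^3-\tau)\ge m(\rho+2\tau)^2 .$$
The last step uses that $c_2$ is small and that $\rho^3\ge m^{-3/7}\gg\tau$.

**Conclusion.** Apply lemma B.2 conditionally on $b$. It shows that $\sup_{y\in S'}\langle b,y\rangle\le\rho'\sqrt m$ w.o.p. over $(G,b)$. So, w.o.p. over $G$, the median of this supremum in $b$ is at most $\rho'\sqrt m$. The supremum is 1-Lipschitz in $b$, so its mean exceeds its median by at most $1\le c_2\rho^2\sqrt m$. ∎

*Proof of theorem 3.* For every $d$ we have $w(S_1)\le\sqrt m$. The recursion $\rho_1=1$, $\rho_{\ell+1}=\rho_\ell-c_2\rho_\ell^2$ satisfies $1/\ell\le\rho_\ell\le1/(c_2\ell)$. So lemma A.5(b) gives, w.o.p.,
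$$w(S_\ell)\le\sqrt m/(c_2\ell)\tag{10}$$
for all $\ell\le m^{1/7}$. By a union bound, we may also assume the following up to depth $L_{\max}$: every square weight matrix has norm at most $4$, lemma A.5(a) holds for every $S_\ell$ and the next layer, and lemma A.4 holds for every block of consecutive square layers.

We prove the theorem and (10) together, by induction on $L$. Suppose (10) holds for all $\ell<L$. For $L/2\le\ell<L$, layer $\ell+1$ then multiplies the norm of every point of $S_\ell$ by a factor within $C/L$ of $1$.

Let $T=\lfloor cL\rfloor$ with $c$ small. If $T=0$ the theorem is trivial. Otherwise, every trajectory that starts in $S_{L-T}$ is regular for the next $T$ layers. Normalization is 2-Lipschitz on $\Omega$, so lemma A.4 gives the bounds on diameter and entropy. The bound on the mean width follows from the Gaussian maximal inequality,
$$w(S_L)\le\operatorname{diam}(S_L)\sqrt{2\log N(S_L,m^{-12})}+2m^{-12}\sqrt m.\tag{11}$$
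For $L>m^{1/7}$ this bound implies (10) at $\ell=L$, which completes the induction. ∎

### A.5 Proof of theorem 4

Put $\theta=10|s|/\sqrt n$. For small $c_1$, the hypotheses give
$$L\theta\le10c_1,\qquad n\ge\log^4m,\qquad m\theta\ge\log^4m,\qquad\sqrt\theta\log m\le|s|,\qquad L\tau\le\log^{-2}m .$$

Let $u_\ell=h_\ell(x)$ and $z_\ell=W_\ell u_{\ell-1}$, and let $D_\ell$ be the diagonal indicator of $z_\ell>0$. Define $b_L=a$, $p_\ell=D_\ell b_\ell$ and $b_{\ell-1}=W_\ell^\top p_\ell$. Then $b_0=\nabla f(x)$, and $\langle b_\ell,u_\ell\rangle=\langle p_\ell,z_\ell\rangle=f(x)$. Put
$$\delta_\ell=h_\ell(x')-u_\ell,\qquad\Delta_\ell=W_\ell\delta_{\ell-1},\qquad s_\ell=\langle b_\ell,\delta_\ell\rangle .$$
Thus $s_0=s$ and $s_L=f(x')-f(x)$. We ignore the event that some $u_\ell$ vanishes, which has probability at most $L2^{-m}$.

**Conditioning.** Reveal $z_1,\dots,z_L$, then $b_L,\dots,b_0$, then $\Delta_1,\dots,\Delta_L$. The new information in $b_{\ell-1}$ is its component orthogonal to $u_{\ell-1}$. The new information in $\Delta_\ell$ is the component orthogonal to $p_\ell$ of $W_\ell\delta_{\ell-1}^\perp$, where $\delta^\perp_{\ell-1}$ is the part of $\delta_{\ell-1}$ orthogonal to $u_{\ell-1}$.

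Each of these linear queries is determined by earlier answers and is orthogonal to earlier queries. After supplying the missing coordinates independently, we obtain independent standard Gaussian vectors $g_\ell,\zeta_\ell,\xi_\ell$ with
$$z_\ell=\sqrt{2/m}\,\|u_{\ell-1}\|g_\ell,\qquad b_\ell=\kappa_\ell\zeta_\ell+\mu_\ell u_\ell,$$
$$\Delta_\ell=\tilde\Delta_\ell+\beta_\ell p_\ell,\qquad\tilde\Delta_\ell=\sqrt{2/m}\,(\alpha_1g_\ell+\alpha_2\xi_\ell).$$
Here $\kappa_L=1$, $\kappa_{\ell-1}=\sqrt{2/m}\,\|p_\ell\|$ and $\mu_\ell=(f(x)-\kappa_\ell\langle\zeta_\ell,u_\ell\rangle)/\|u_\ell\|^2$. The vector $\alpha\in\mathbb R^2$ has norm $\|\delta_{\ell-1}\|$, and $\beta_\ell$ is determined by $\langle p_\ell,\Delta_\ell\rangle=s_{\ell-1}$.

**A good event.** Let
$$Y_{\ell i}=1+|\zeta_{\ell i}|+|\xi_{\ell i}|,\qquad I_\ell=\{i:|g_{\ell i}|\le12\theta Y_{\ell i}\},\qquad e_\ell(v)=\sigma(z_\ell+v)-\sigma(z_\ell)-D_\ell v .$$
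The $i$th coordinate of $e_\ell(v)$ is 1-Lipschitz in $v_i$ and vanishes when $|v_i|\le|z_{\ell i}|$. W.o.p. the following hold for all $1\le\ell\le L$ and all $\|\alpha\|\le\theta$.

1. $\|u_\ell\|^2$, $2\|p_\ell\|^2/m$ and $\|b_0\|^2/d$ lie in $[\frac12,2]$. Also $|f(x)|$, $|\mu_\ell|$ and $|\langle\hat p_\ell,\xi_\ell\rangle|$ are at most $C\log m$, and $|b_{\ell i}|\le2Y_{\ell i}$.
2. $\|D_\ell\tilde\Delta_\ell\|^2\le(1+C\tau)\|\alpha\|^2$.
3. $\sum_{i\in I_\ell}Y_{\ell i}^2\le Cm\theta$.
4. $|\langle\zeta_\ell,e_\ell(\tilde\Delta_\ell)\rangle|\le\|e_\ell(\tilde\Delta_\ell)\|\log m+m^{-3}$.

For item 1, the standard normal variables $g_{\ell i}$, $\langle\zeta_\ell,\hat u_\ell\rangle$ and $\langle\hat p_\ell,\xi_\ell\rangle$ are at most $\log m$ in absolute value, and so is $\|\zeta_0\|-\sqrt d$. By Bernstein's inequality, $\|\sigma(g_\ell)\|$ and $\|D_\ell\zeta_\ell\|$ equal $(1\pm C\tau)\sqrt{m/2}$. So $\|u_\ell\|$ and, by backward induction, $\kappa_\ell$ change by factors $1\pm C\tau$ per layer and are $1+o(1)$. Moreover $|\mu_\ell u_{\ell i}|\le C\log^2m/\sqrt m\le1$.

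Item 2 is Bernstein's inequality for the three coefficients of a quadratic form in $\alpha$. For item 3, the sum has mean at most $Cm\theta$. Truncate $Y_{\ell i}$ at $3\log m$ and apply the multiplicative Chernoff bound, using $m\theta\ge\log^4m$. For item 4, $\zeta_\ell$ is independent of $(z_\ell,g_\ell,\xi_\ell)$. Apply the Gaussian tail bound on a grid of $\alpha$ with mesh $m^{-4}$, and extend by the Lipschitz property.

**Induction.** We show that $\|\delta_\ell\|\le\theta$ and $|s_\ell|\le2|s|$. This holds at $\ell=0$, since $\|\delta_0\|^2\le2s^2/d$. Assume it up to $\ell-1$, and drop the subscript $\ell$ where possible.

By item 1, $|\langle p,\tilde\Delta\rangle|\le C\theta\log m\le|s|$. Therefore $|\beta|\le12|s|/m\le2\theta/\sqrt m$, and
$$|\Delta_i|,\ |\tilde\Delta_i|\le\big(|g_i|/2+6\theta Y_i\big)/\sqrt m,\qquad|z_i|\ge|g_i|/\sqrt m .$$
So $e=e_\ell(\Delta)$ and $\tilde e=e_\ell(\tilde\Delta)$ are supported on $I$, where their coordinates are at most $12\theta Y_i/\sqrt m$. By item 3, $\|e\|^2$ and $\|\tilde e\|^2$ are at most $C\theta^3$.

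Since $\delta_\ell=D\Delta+e$,
$$s_\ell-s_{\ell-1}=\langle b,e-\tilde e\rangle+\kappa\langle\zeta,\tilde e\rangle+\mu\langle u,\tilde e\rangle .$$
In absolute value, the first term is at most $|\beta|\sum_{i\in I}b_i^2\le C|s|\theta$. By items 1 and 4, the other two are at most $C\theta^{3/2}\log m+Cm^{-3}\le C|s|\theta$. Summing over layers,
$$|s_\ell-s|\le CL\theta|s|\le|s|/2.\tag{12}$$

On active coordinates $|\delta_{\ell i}|\le|\Delta_i|$, and on inactive ones $\delta_{\ell i}=e_i$. Hence $\|\delta_\ell\|^2\le\|D\Delta\|^2+\|e\|^2$. The vectors $D\Delta$ and $D\tilde\Delta$ differ by a multiple of $p$, and $\langle p,D\Delta\rangle=s_{\ell-1}$. By item 2,
$$\|\delta_\ell\|^2\le(1+C\tau)\|\delta_{\ell-1}\|^2+16s^2/m+C\theta^3 .$$
Summing over layers,
$$\|\delta_\ell\|^2\le\frac{2s^2}d+\frac{16Ls^2}m+CL(\tau+\theta)\theta^2\le\big(0.18+CL(\tau+\theta)\big)\theta^2\le\theta^2 .$$
This completes the induction. The theorem is (12) at $\ell=L$, together with the bound on $\delta_0$. ∎

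### A.6 Proofs of corollary 5 and theorem 6

*Proof of corollary 5.* Here $n=m/L$, and $s=c_1\sqrt{m/L^3}$ is allowed in theorem 4. Let $y$ and $y'$ be the directions of $h_L(x)$ and $h_L(x')$. On the good event above, $\|\delta_L\|\le\theta$ and $|f(x)|\le C\log m$, so
$$\langle a,y'-y\rangle\ge s/4-C\theta\log m\ge s/8 .$$
Thus, w.o.p. over the weights, $\sup_{y,y'\in S_L}\langle a,y'-y\rangle\ge s/8$ with probability at least $1/2$ over $a$. This supremum is nonnegative and has mean $2w(S_L)$, so $w(S_L)\ge s/32$. The other two bounds follow from (11) and theorem 3. ∎

*Proof of theorem 6.* **Part 1.** If $L>L_{\max}$, regard the last $\lfloor L_{\max}\rfloor$ layers as a network on $\mathbb R^m$. So we may assume $L\le L_{\max}$. We may also assume $L\ge m^{1/3}$, since otherwise the bound exceeds one.

Condition on weights for which theorem 3 holds and $S_L$ is nonempty, and fix $y_0\in S_L$. Then $\langle y_0,y\rangle\ge1/2$ on $S_L$. Write $a=\gamma y_0+a'$ with $a'\perp y_0$. If $f$ takes both signs, then
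$$|\gamma|\le2\sup_{y\in S_L}|\langle a',y\rangle| .$$
The variable $\gamma$ is standard normal and independent of the supremum, which has mean at most $2w(S_L)$. So the conditional probability is at most $4w(S_L)$. The exceptional probability $e^{-c\log^2m}$ is smaller than the claimed bound.

**Part 2.** If $L\ge m^{1/3}$ then $n=m/L$, and otherwise $n\ge m^{2/3}$. In both cases $s=\min(1,c_1\sqrt n/L)$ is allowed in theorem 4, and $s\ge c\min\{1,\sqrt{m/L^3}\}$. Given the weights, $f(x)$ is a centered Gaussian whose variance is at most $2$ w.o.p. So $|f(x)|<s/2$ with probability at least $cs$. Outside an event of probability $e^{-c\log^2m}$, the steps $s$ and $-s$ then produce opposite signs.

**Part 3.** We have $n\ge m^{2/3}$, so theorem 4 applies to both $t_m$ and $-t_m$. Moreover $|f(x)|<t_m/2$ with probability tending to one. ∎

## B Technical lemmas

**Lemma B.1.** Fix constants $K\ge1$ and $t\in(0,1]$. Suppose that $Z_{\ell1},\dots,Z_{\ell m}$ are $\mathcal F_\ell$-measurable and that, given $\mathcal F_{\ell-1}$, they are independent with sub-Gaussian norm at most $Kr$. Put $Q_\ell=\frac2m\sum_iZ_{\ell i}^2$. Then, for some $c=c(K,t)>0$,
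$$\Pr\Big[\max_{k\le T}\Big|\sum_{\ell\le k}\big(Q_\ell-\mathbb E[Q_\ell\mid\mathcal F_{\ell-1}]\big)\Big|>tr^2\Big]\le2e^{-cm/T}.$$

*Proof.* Squares of sub-Gaussian variables are sub-exponential. So each increment has conditional moment generating function at most $\exp(CK^4\lambda^2r^4/m)$ for $|\lambda|\le cm/(Kr)^2$. Apply the maximal inequality to the exponential supermartingale with $\lambda=\pm c'tm/(K^4Tr^2)$. ∎

To use the lemma up to a stopping time, set $Z_{\ell i}=0$ afterwards.

**Lemma B.2.** Let $G$ be an $m\times m$ standard Gaussian matrix and $g$ a standard Gaussian vector. For a nonempty subset $S$ of the unit sphere, a set $Z\subset\mathbb R^m$ and $t>0$,
$$\Pr[\operatorname{dist}(GS,Z)=0]\le\Pr[\operatorname{dist}(g,Z)<w(S)+2t]+2e^{-t^2/2}.$$

*Proof.* We use the following case of the comparison theorem of Gordon (1985). Let $X_{ij},Y_{ij}$ be finite centered Gaussian arrays with $\mathbb EX_{ij}X_{kl}\le\mathbb EY_{ij}Y_{kl}$ for all indices, with equality when $i=k$. Then, for all real $\lambda_{ij}$,
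$$\Pr\Big[\bigcap_i\bigcup_j\{Y_{ij}\ge\lambda_{ij}\}\Big]\ge\Pr\Big[\bigcap_i\bigcup_j\{X_{ij}\ge\lambda_{ij}\}\Big].$$

Let $i=(x,z)$ range over a finite subset of $S\times Z$, and let $j=u$ range over a finite set of unit vectors. With independent standard Gaussians $\gamma\in\mathbb R$ and $g'\in\mathbb R^m$, take
$$Y_{ij}=\langle u,Gx\rangle+\gamma,\qquad X_{ij}=\langle u,g\rangle-\langle g',x\rangle,\qquad\lambda_{ij}=\langle u,z\rangle+t.$$
The covariances differ by $(1-\langle u,u'\rangle)(1-\langle x,x'\rangle)$, which is nonnegative and vanishes when $x=x'$. Passing to dense sets, first in $u$ and then in $(x,z)$, gives
$$\Pr[\operatorname{dist}(GS,Z)+\gamma\ge t]\ge\Pr\Big[\operatorname{dist}(g,Z)-\sup_{x\in S}\langle g',x\rangle\ge t\Big].$$
By Gaussian concentration, each of the events $\gamma\ge t$ and $\sup_{x\in S}\langle g',x\rangle>w(S)+t$ has probability at most $e^{-t^2/2}$. The lemma follows. ∎
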